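\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{thm}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{cor}[defin]{Corollary}
\newtheorem{rem}[defin]{Remark}
\newtheorem{ex}[defin]{Example}

\newcommand{\hil}{\mathcal H}
\newcommand{\kil}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bN}{\mathbb N}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\title{Super-exponential error decay for ground states\\ of interacting spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

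\begin{document}
\maketitle

\begin{abstract}
Bunth, Mar\'oti, Mosonyi and Zimbor\'as found pairs of quasi-free states, among them ground states of the $XX$ chain, that can be discriminated on $n$ sites with errors at most $e^{-cn\log n}$. We study this phenomenon for the ground states of arbitrary translation-invariant finite-range spin Hamiltonians on $\bZ^d$, measured on a cube of side $n$. Neither a spectral gap nor solvability is assumed.

We first show that for every $R$ above the residual entropy density, all ground states are supported on a common subspace of dimension at most $e^{Rn^d}$, up to an error $e^{-cn^{d+1}}$. This gives tests with type I error at most $e^{-cn^{d+1}}$ and vanishing type II error against every ergodic state with entropy density above $R$. We then consider two commuting Hamiltonians without a common ground state. Both errors can be made at most $e^{-cn^{d+1}}$ if the difference of the Hamiltonians is a sum of mutually commuting terms, such as a conserved magnetization. On a chain, both can be made at most $e^{-cn\log n}$ without this condition. Examples show that none of the three speeds can be improved in its class, and that for $d\ge2$ commutation alone guarantees only exponential decay. For two $XX$ ground states at different fields below saturation, the optimal error is $e^{-\Theta(n^2)}$.
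\end{abstract}

\section{Introduction}

In binary state discrimination one has to decide, from the outcome of a measurement, which of two hypotheses describes a quantum system. Wrongly rejecting the first hypothesis is called a type I error, and wrongly accepting it a type II error. For i.i.d.\ samples, the trade-off between the two error probabilities takes place on the exponential scale and is given by the quantum Hoeffding bound \cite{ANSV,Hayashi,Nagaoka}. Any faster decay comes from the supports of the states. If the first state has a non-trivial kernel, its support projection is a test with zero type I error. Both errors decay super-exponentially only if the supports are orthogonal.

The exponential scale remains the right one for many correlated states \cite{HMO,MHOF}. It was therefore a surprise when Bunth, Mar\'oti, Mosonyi and Zimbor\'as \cite{BMMZ} exhibited quasi-free states on a chain that have invertible local densities, and yet can be discriminated with both errors at most $e^{-cn\log n}$. Their main example is the ground state of the $XX$ model at two values of the magnetic field, and they asked whether $n\log n$ is the true speed. The construction was later extended to several modes per site, with the same bound \cite{MM}. Both proofs work in the single-particle space. They leave open whether the effect survives interactions, and which property of the states causes it.

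We answer these questions for ground states of translation-invariant finite-range Hamiltonians on $\bZ^d$. The measurements act on a cube of side $n$, so exponential decay means $e^{-cn^d}$.

Our first result, Theorem \ref{thm:one}, holds for every such Hamiltonian $H$. Let $s_0(H)$ be the largest entropy density of a translation-invariant ground state. For every $R>s_0(H)$ there is a projection of rank at most $e^{Rn^d}$ on the cube that every ground state passes with probability at least
\[
1-e^{-cn^{d+1}}.
\]
Thus, on the exponential scale, ground states behave as if their local densities had small supports, even when these densities are invertible. The power $d+1$ is the one suggested by the Bisognano--Wichmann theorem \cite{BW}, according to which a relativistic vacuum looks locally thermal, with an inverse temperature proportional to the distance from the boundary. We obtain it without any continuum limit.

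Our second result, Theorem \ref{thm:two}, concerns both errors. Let $H$ and $H'$ be commuting Hamiltonians with no common ground state. A measurement of the energy difference discriminates their sets of ground states, with errors at most
\begin{center}
\begin{tabular}{ll}
$e^{-cn^{d+1}}$ & if the local terms of $H-H'$ commute with each other,\\
$e^{-cn\log n}$ & if $d=1$,\\
$e^{-cn^{d}}$ & in general.
\end{tabular}
\end{center}
By Theorem \ref{thm:converse}, each line is attained up to the constant by some pair in its class (the last one for $d\ge2$), even if all measurements are allowed. The first line covers any model with a conserved magnetization, at two fields that do not lie on the same plateau. So $n\log n$ is exactly the speed that can be guaranteed for commuting Hamiltonians on a chain, while for the $XX$ example the true speed is $n^2$.

The general result closest to Theorem \ref{thm:one} that we know of is due to Arad, Kuwahara and Landau \cite{AKL}. It implies that the projection onto low energies in the cube has error at most $e^{-cn^d}$; see \cite{Masanes,GA} for related entropy bounds. For $d\ge2$ this projection can do no better in general (Remark \ref{rem:energy}), so a different subspace is needed. We construct it by a low-rank approximation of the imaginary-time evolution. The idea of gaining from many consecutive cuts in such approximations goes back to Arad, Kitaev, Landau and Vazirani \cite{AKLV}; see also \cite{KAA,MKVK}. In place of their counting argument, which would lose logarithmic factors here, we estimate the singular values of a product of Hilbert--Schmidt operators. These are continuous-time analogues of the transfer matrices in the space direction of \cite{Suzuki}.

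The first line of the table is related to the emptiness formation probability. Its Gaussian decay on chains was explained heuristically in \cite{AK}. Crawford, Ng and Starr \cite{CNS} proved bounds of order $e^{-cn^{d+1}}$ for the $XXZ$ model in certain ranges of the anisotropy, using reflection positivity for the upper bound. The same scaling for all large deviations of a conserved charge was recently predicted from imaginary-time hydrodynamics \cite{BZGLD}. Corollary \ref{cor:charge} proves the upper bound in this prediction for all translation-invariant finite-range spin models.

Section \ref{sec:prelim} collects the facts that we need about ground states. Sections \ref{sec:one} and \ref{sec:two} contain the two main theorems, and Section \ref{sec:opt} the matching lower bounds. A commutator estimate for chains is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Ground states of spin systems}

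The standard facts recalled here can be found in \cite[Sections 5.3 and 6.2]{BR}.

Let $\hil$ be a Hilbert space with $2\le\dim\hil<\infty$. For finite $\Lambda\subset\bZ^d$ let $\cC_\Lambda:=\bigotimes_{x\in\Lambda}\mathcal B(\hil)$. Elements of these algebras are called \emph{local}, and a state is a state on the $C^*$-algebra that they generate. We write $\Lambda_n:=\{1,\dots,n\}^d$, and $\omega_n$ for the density operator of a state $\omega$ on $\cC_{\Lambda_n}$. Distances on $\bZ^d$ are taken in the maximum norm. Spectral projections are denoted by $\{A\le a\}$, etc. The letters $c,C$ stand for positive constants that do not depend on $n$ and may change from line to line.

Throughout, a \emph{Hamiltonian} is a formal sum $H=\sum_{x\in\bZ^d}h_x$ of the translates of a self-adjoint local operator $h_0$. We fix $r\ge1$ such that $h_x$ is supported on $Q_x:=x+\{0,\dots,r\}^d$ for all Hamiltonians under discussion. For local $A$ and finite $\Lambda$ we put
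\[
\ad_H(A):=[H,A]:=\sum_x[h_x,A],\qquad H_\Lambda:=\sum_{x:\,Q_x\subseteq\Lambda}h_x,\qquad H_n:=H_{\Lambda_n}.
\]
For $A\in\cC_{Q_x}$ one has $\|\ad_{H_\Lambda}^k(A)\|\le C^kk!\,\|A\|$. Hence there is a $\tau>0$ such that, uniformly in $\Lambda$ and $x$,
\begin{equation}\label{smalltime}
\|e^{tH_\Lambda}Ae^{-tH_\Lambda}-A\|\le Ct\|A\|,\qquad A\in\cC_{Q_x},\quad 0\le t\le\tau .
\end{equation}

A state $\omega$ is a \emph{ground state} of $H$ if $\omega(A^*[H,A])\ge0$ for every local $A$. It need not be translation-invariant. The set $\cG(H)$ of ground states is non-empty, convex, weak$^*$ compact and invariant under translations. A translation-invariant state belongs to it if and only if it attains
\[
e(H):=\min\{\varphi(h_0):\ \varphi\text{ translation-invariant}\}.
\]
The entropy density $s(\varphi):=\lim_n n^{-d}S(\varphi_n)$, where $S$ is the von Neumann entropy, is upper semi-continuous on translation-invariant states. The \emph{residual entropy density} of $H$ is
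\[
s_0(H):=\max\{s(\varphi):\ \varphi\in\cG(H)\text{ translation-invariant}\}.
\]

Given a density operator $\varrho\in\cC_{\Lambda_n}$, we may tile $\bZ^d$ with independent copies of it and average over translations. The resulting state $\bar\varrho$ satisfies
\begin{equation}\label{periodize}
s(\bar\varrho)=n^{-d}S(\varrho),\qquad |\bar\varrho(h_0)-n^{-d}\Tr\varrho H_n|\le C/n .
\end{equation}
This, together with the restriction of a translation-invariant ground state to $\Lambda_n$, gives
\begin{equation}\label{finitesize}
|\min\spec H_n-e(H)n^d|\le Cn^{d-1}.
\end{equation}

In the GNS representation of a ground state, with cyclic vector $\Psi$, there is a self-adjoint operator $K\ge0$ such that $KA\Psi=[H,A]\Psi$ for local $A$, and the vectors $A\Psi$ form a core for it. To treat all ground states at once, we let $\kil$ and $K$ be the direct sums of these spaces and operators over $\cG(H)$. Every $\omega\in\cG(H)$ is then given by a unit vector $\Psi\in\kil$ with $K\Psi=0$.

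\begin{lemma}\label{lem:split}
Let $e(H)=0$, let $\Lambda$ be a cube of side $n$, and let $V$ be the sum of those $h_x$ for which $Q_x$ meets both $\Lambda$ and its complement. Then $\kil=\hil^{\otimes\Lambda}\otimes\kil'$ and
\[
K=H_\Lambda+V+I\otimes K',
\]
where $K'$ is self-adjoint and $K'\ge-Cn^{d-1}$. In particular, $K\ge H_\Lambda-Cn^{d-1}$.
\end{lemma}
\begin{proof}
The space factorizes because $\cC_\Lambda$ is a full matrix algebra. The self-adjoint operator $K-H_\Lambda-V$ commutes with the unitaries of $\cC_\Lambda$ on a core that they leave invariant, so it has the form $I\otimes K'$. From $K\ge0$ we get $\min\spec H_\Lambda+\inf\spec K'\ge-\|V\|$. The bounds follow from \eqref{finitesize} and $\|V\|\le Cn^{d-1}$.
\end{proof}

\subsection{Asymptotic discrimination of ground states}

A \emph{test} on $\Lambda_n$ is an operator $T\in\cC_{\Lambda_n}$ with $0\le T\le I$. For the hypotheses $\cG(H)$ and $\cG(H')$, the worst-case errors and the optimal total error are
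\begin{gather*}
\alpha_n(T):=\sup_{\omega\in\cG(H)}\omega(I-T),\qquad
\beta_n(T):=\sup_{\omega'\in\cG(H')}\omega'(T),\\
\varepsilon_n(H,H'):=\min_T\{\alpha_n(T)+\beta_n(T)\}.
\end{gather*}
Following \cite{BMMZ}, we call the two sets \emph{super-exponentially distinguishable} if $-n^{-d}\log\varepsilon_n\to+\infty$.

If there is a common ground state then $\varepsilon_n=1$. A common ground state can be averaged to a translation-invariant one, and therefore
\begin{equation}\label{kappa}
\cG(H)\cap\cG(H')=\emptyset\quad\Longleftrightarrow\quad \kappa:=e(H+H')-e(H)-e(H')>0 .
\end{equation}
For any $\omega\in\cG(H)$ and $\omega'\in\cG(H')$, the Fuchs--van de Graaf inequality \cite{FvdG} gives
\begin{equation}\label{overlap}
\varepsilon_n(H,H')\ge1-\tfrac12\|\omega_n-\omega_n'\|_1\ge\tfrac12\big\|\sqrt{\omega_n}\sqrt{\omega_n'}\big\|_1^2\ge\tfrac12\Tr\omega_n\omega_n' .
\end{equation}

\begin{defin}
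Two Hamiltonians $H,H'$ \emph{commute} if $[H,[H',A]]=[H',[H,A]]$ for every local $A$. A Hamiltonian $G=\sum_xg_x$ is \emph{abelian} if $[g_x,g_y]=0$ for all $x,y$.
\end{defin}

Two Hamiltonians commute if their versions with periodic boundary conditions commute on all large cubes. Sums of single-site terms and classical interactions are abelian.

\section{Super-exponential decay of the type I error}\label{sec:one}

Our first main result is the following.

\begin{thm}\label{thm:one}
Let $H$ be a Hamiltonian on $\bZ^d$ and let $R>s_0(H)$. There exist $c>0$ and projections $T_n\in\cC_{\Lambda_n}$ such that, for all large $n$,
\[
\Tr T_n\le e^{Rn^d},\qquad \sup_{\omega\in\cG(H)}\omega(I-T_n)\le e^{-cn^{d+1}} .
\]
\end{thm}

The idea of the proof is as follows. Let $P$ be a low-energy projection of $H_n$. It has the right rank, but only an exponentially small error. A ground state is unchanged by imaginary-time evolution, so we can evolve the part rejected by $P$ for a short time and try $P$ again. After order $n$ attempts, the part that was always rejected has norm at most $e^{-cn^{d+1}}$. Every other part has passed through the range of $P$ and has then evolved for a time of order $n$. The main work is to show that this evolution enlarges the range only by a factor $e^{O(\delta n^d)}$, with $\delta$ small, even at the precision $e^{-cn^{d+1}}$.

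Adding a constant to $h_0$, we assume in the proof that $e(H)=0$. The second estimate below is a form of the bound of \cite{AKL}.

\begin{lemma}\label{lem:P}
For every $R'>s_0(H)$ there is an $\epsilon>0$ such that, for all large $n$, the projection $P:=\{H_n\le\epsilon n^d\}$ satisfies
\[
\Tr P\le e^{R'n^d},\qquad \|(I-P)e^{-\tau K}\|\le e^{-\tau\epsilon n^d/2}.
\]
\end{lemma}
\begin{proof}
Suppose that for every $\epsilon>0$ the first bound fails for infinitely many $n$. Applying \eqref{periodize} to $P/\Tr P$, we obtain translation-invariant states with entropy density at least $R'$ and energy density tending to $0$. A weak$^*$ limit point of these is a ground state with entropy density at least $R'$, a contradiction.

The second bound holds for any fixed $\epsilon>0$. Let $\phi$ be in the domain of $K$, and $\phi_u:=e^{uH_n}e^{-uK}\phi$. By Lemma \ref{lem:split},
\[
\frac{d}{du}\phi_u=-\big(I\otimes K'+e^{uH_n}Ve^{-uH_n}\big)\phi_u .
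\]
For $u\le\tau$, the lower bound on $K'$ and \eqref{smalltime} give $\frac{d}{du}\|\phi_u\|^2\le Cn^{d-1}\|\phi_u\|^2$. Thus $\|e^{\tau H_n}e^{-\tau K}\|\le e^{Cn^{d-1}}$. It remains to note that $\|(I-P)e^{-\tau H_n}\|\le e^{-\tau\epsilon n^d}$.
\end{proof}

The next lemma says that a long product of bounded kernels is very close to a kernel of low rank.

\begin{lemma}\label{lem:kernel}
Let $w\ge2$, let $(\Xi,\nu)$ be a probability space, and let $k_1,\dots,k_w$ be measurable functions on $\Xi\times\Xi$ with $|k_i|\le1$. Put
\[
k(\xi_0,\xi_w):=\int k_1(\xi_0,\xi_1)\cdots k_w(\xi_{w-1},\xi_w)\,d\nu(\xi_1)\cdots d\nu(\xi_{w-1}).
\]
For every $M\in\bN$ there are $f_l,f_l'\in L^2(\nu)$ such that
\[
\Big\|k-\sum_{l=1}^Mf_l\otimes f_l'\Big\|_{L^2(\nu\otimes\nu)}\le M^{-(w-1)/2}.
\]
\end{lemma}
\begin{proof}
Regard $k_i$ as an integral operator on $L^2(\nu)$. Its Hilbert--Schmidt norm is at most $1$. By the arithmetic--geometric mean inequality, its decreasingly ordered singular values satisfy $\prod_{l\le M}\lambda_l(k_i)\le M^{-M/2}$. Horn's inequality \cite[Chapter 1]{Simon} states that $\prod_{l\le M}\lambda_l(ab)\le\prod_{l\le M}\lambda_l(a)\lambda_l(b)$ for compact $a,b$. For $b:=k_1\cdots k_{w-1}$ it gives
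\[
\lambda_M(b)^M\le\prod_{l\le M}\lambda_l(b)\le M^{-M(w-1)/2}.
\]
Hence $\|b-b'\|\le M^{-(w-1)/2}$ for some $b'$ of rank at most $M$. The operator $b'k_w$ also has rank at most $M$, and the Hilbert--Schmidt norm of $k-b'k_w=(b-b')k_w$ is at most $\|b-b'\|$.
\end{proof}

\begin{lemma}\label{lem:layers}
Let $w\ge2$ and $\kil=\kil_0\otimes\dots\otimes\kil_{w+1}$, where $\kil_0,\dots,\kil_w$ are finite-dimensional, and let $\Delta:=\prod_{i=1}^w\dim\kil_i$. Consider a self-adjoint operator
\[
K=K_0+K_{w+1}-\sum_{i=0}^{w}\sum_{a=1}^{v}A_{i,a}\otimes B_{i,a},
\]
where $K_0\ge-v$ and $K_{w+1}\ge-v$ are self-adjoint operators on $\kil_0$ and $\kil_{w+1}$, and $A_{i,a}$ and $B_{i,a}$ are contractions on $\kil_i$ and $\kil_{i+1}$, respectively. Let $Z$ be a contraction on $\kil_0$, and $j,M\in\bN$. Then there are bounded operators $Y_l$ on $\kil_0$ and $Y_l'$ on $\kil_1\otimes\dots\otimes\kil_{w+1}$ such that
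\[
\Big\|(Ze^{-\tau K})^j-\sum_{l=1}^{\Delta^2M}Y_l\otimes Y_l'\Big\|\le\Delta^2\,e^{(w+3)vj\tau}\,M^{-(w-1)/2}.
\]
\end{lemma}
\begin{proof}
Let $t:=j\tau$. Expand each factor $e^{-\tau K}$ in its Dyson series around $K_0+K_{w+1}$. A term in the expansion of $(Ze^{-\tau K})^j$ is specified by finite sets $\xi_0,\dots,\xi_w\subset[0,t]\times\{1,\dots,v\}$, where $(u,a)\in\xi_i$ means that $A_{i,a}\otimes B_{i,a}$ is inserted at time $u$. These sets are integrated independently, each against a measure of total mass $\sum_m(vt)^m/m!=e^{vt}$. Let $\nu$ be its normalization, which is the law of a Poisson process.

Each term is a tensor product, because the unperturbed semigroup, $Z$, and all insertions are. Hence, as a weak integral,
\[
(Ze^{-\tau K})^j=e^{(w+1)vt}\int W_0(\xi_0)\otimes\bigotimes_{i=1}^wW_i(\xi_{i-1},\xi_i)\otimes W_{w+1}(\xi_w)\,\prod_{i=0}^wd\nu(\xi_i).
\]
For $1\le i\le w$, the operator $W_i$ is a time-ordered product of operators $B_{i-1,a}$ and $A_{i,a}$, so it is a contraction. The operators $W_0$ and $W_{w+1}$ are products of contractions and of the semigroups of $K_0$ and $K_{w+1}$, run for a total time $t$. Their norms are at most $e^{vt}$.

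Now expand $W_1,\dots,W_w$ in matrix units. This gives $\Delta^2$ terms of the form
\[
e^{(w+1)vt}\iint k(\xi_0,\xi_w)\;W_0(\xi_0)\otimes E\otimes W_{w+1}(\xi_w)\,d\nu(\xi_0)\,d\nu(\xi_w).
\]
Here $E$ is a matrix unit on $\kil_1\otimes\dots\otimes\kil_w$, and $k$ is as in Lemma \ref{lem:kernel}, with $k_i$ a matrix entry of $W_i$. Replace $k$ by its approximation from that lemma. The double integral becomes
\[
\sum_{l=1}^M\Big(\int f_lW_0\,d\nu\Big)\otimes E\otimes\Big(\int f_l'W_{w+1}\,d\nu\Big).
\]
Since the $L^1(\nu\otimes\nu)$-norm is dominated by the $L^2$-norm, each of the $\Delta^2$ terms changes by at most $e^{(w+3)vt}M^{-(w-1)/2}$ in operator norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Fix $R'\in(s_0(H),R)$, and let $\epsilon$ and $P$ be as in Lemma \ref{lem:P}. Let $0<\delta\le1/r$, to be chosen below, and $w:=\lfloor\delta n\rfloor$. Surround $\Lambda_n$ by the layers
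\[
\{x:\ (i-1)r<\dist(x,\Lambda_n)\le ir\},\qquad i=1,\dots,w .
\]
Together with $\Lambda_n$ they form a cube $\Lambda$ of side at most $3n$, to which we apply Lemma \ref{lem:split}. Let $\kil_0:=\hil^{\otimes\Lambda_n}$, let $\kil_i$ be the Hilbert space of the $i$-th layer, and let $\kil_{w+1}:=\kil'$. Put $K_0:=H_n$ and $K_{w+1}:=K'$.

The operator $K-K_0-K_{w+1}$ is the sum of those $h_x$ for which $Q_x$ meets a layer. Each of them acts on at most two consecutive factors, and is a sum of a bounded number of tensor products of contractions. Each layer has $O(n^{d-1})$ sites. In view of \eqref{finitesize} and Lemma \ref{lem:split}, the hypotheses of Lemma \ref{lem:layers} hold with
\[
v\le C_1n^{d-1},\qquad \Delta\le e^{C_1\delta n^d},
\]
where $C_1$ does not depend on $\delta$. We choose $\delta$ such that $R'+(2C_1+1)\delta<R$, and put
\[
M:=\lceil e^{\delta n^d}\rceil,\qquad J:=\Big\lfloor\frac{\delta n}{4C_1\tau}\Big\rfloor,\qquad U:=(I-P)e^{-\tau K}.
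\]
For $1\le j<J$, Lemma \ref{lem:layers} gives an operator $Y^{(j)}=\sum_lY^{(j)}_l\otimes Y'^{(j)}_l$ with $\Delta^2M$ terms such that
\begin{equation}\label{approx}
\|U^j-Y^{(j)}\|\le\exp\Big(2C_1\delta n^d+\frac{w+3}{4}\,\delta n^d-\frac{w-1}{2}\,\delta n^d\Big)\le e^{-\delta^2n^{d+1}/5}
\end{equation}
for large $n$. For $j=0$ we take the single term $Y^{(0)}:=I\otimes I$.

Let $T_n$ be the projection onto the subspace of $\kil_0$ spanned by the ranges of all the operators $Y_l^{(j)}P$, $0\le j<J$. For large $n$,
\[
\Tr T_n\le J\Delta^2M\Tr P\le e^{Rn^d},
\]
and by construction $(I-T_n)Y^{(j)}P=0$ for every $j<J$.

Let $\omega\in\cG(H)$ be given by the vector $\Psi$. Since $e^{-\tau K}\Psi=\Psi$, we have $\Psi=P\Psi+U\Psi$. Iterating this,
\[
\Psi=\sum_{j=0}^{J-1}U^jP\Psi+U^J\Psi .
\]
By \eqref{approx} and Lemma \ref{lem:P},
\[
\omega(I-T_n)^{1/2}=\|(I-T_n)\Psi\|\le\sum_{j<J}\|U^j-Y^{(j)}\|+\|U\|^J\le Je^{-\delta^2n^{d+1}/5}+e^{-J\tau\epsilon n^d/2}.
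\]
As $J$ is of order $n$, the right-hand side is at most $e^{-cn^{d+1}}$ for large $n$.
\end{proof}

Let $D(\varrho\|\varrho'):=\Tr\varrho(\log\varrho-\log\varrho')\in[0,+\infty]$ denote the relative entropy.

\begin{cor}\label{cor:stein}
Let $\sigma$ be a translation-invariant state with $s(\sigma)>s_0(H)$. Then, for large $n$,
\[
\inf_{\omega\in\cG(H)}D(\sigma_n\|\omega_n)\ge cn^{d+1}.
\]
If $\sigma$ is ergodic and $s_0(H)<R<s(\sigma)$, then the tests of Theorem \ref{thm:one} satisfy both $\alpha_n(T_n)\le e^{-cn^{d+1}}$ and $\sigma(T_n)\to0$.
\end{cor}
\begin{proof}
Take $R\in(s_0(H),s(\sigma))$. Pinching by $T_n$ does not decrease the entropy, so
\begin{equation}\label{fano}
S(\sigma_n)\le\log2+Rn^d+\sigma(I-T_n)\,n^d\log\dim\hil .
\end{equation}
Thus $\liminf_n\sigma(I-T_n)>0$. The first claim follows from the monotonicity of the relative entropy, which gives $D(\sigma_n\|\omega_n)\ge-\sigma(I-T_n)\log\omega(I-T_n)-\log2$.

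Let $\sigma$ be ergodic and $R<R''<s(\sigma)$. By the quantum Shannon--McMillan theorem \cite{BKSS}, there are projections $\Pi_n\in\cC_{\Lambda_n}$ with $\sigma(\Pi_n)\to1$ and $\Pi_n\sigma_n\Pi_n\le e^{-R''n^d}\Pi_n$. Hence
\[
\sigma(T_n)\le2\sigma(\Pi_nT_n\Pi_n)+2\sigma(I-\Pi_n)\le2e^{(R-R'')n^d}+2\sigma(I-\Pi_n)\to0 .\qedhere
\]
\end{proof}

\section{Super-exponential decay of both errors}\label{sec:two}

Small supports need not be orthogonal. The product states built from $|0\rangle$ and from $(|0\rangle+|1\rangle)/\sqrt2$ are ground states of single-site Hamiltonians, and \eqref{overlap} gives $\varepsilon_n\ge2^{-n^d-1}$ for them. These two Hamiltonians do not commute. Our second main result describes what can be gained from a conservation law.

\begin{thm}\label{thm:two}
Let $H$ and $H'$ be Hamiltonians on $\bZ^d$ without a common ground state, normalized so that $e(H)=e(H')=0$. Let $G:=H-H'$ and $T_n:=\{G_n\le0\}$. There is a $c>0$ such that, for all large $n$, the total error $\alpha_n(T_n)+\beta_n(T_n)$ is at most
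\begin{enumerate}
\item $e^{-cn^{d+1}}$, if $H$ and $H'$ commute and $G$ is abelian;
\item $e^{-cn\log n}$, if $H$ and $H'$ commute and $d=1$;
\item $e^{-cn^d}$, without further assumptions.
\end{enumerate}
\end{thm}

The normalization only fixes the threshold of the test. Part (iii) is included for comparison.

The proof uses exponential weights, in the tradition of \cite{CT,KT}. We multiply a ground state of $H$ by an operator close to $e^{tG_n}$, which amplifies the wrong outcomes of the test. If this costs little energy, the wrong outcomes still cannot dominate, so their original probability was at most $e^{-ctn^d}$. When $G$ is conserved, the cost arises only near the boundary of the cube, and $t$ can grow with $n$.

We write $g_x:=h_x-h_x'$, and let $\kappa>0$ be as in \eqref{kappa}.

\begin{lemma}\label{lem:tilt}
The following holds for all large $n$. Let $t>0$ and $k\ge1$, and let $F\in\cC_{\Lambda_n}$ be self-adjoint and commute with $G_n$. If
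\[
\|F-tG_n\|\le\frac{t\kappa n^d}{16},\qquad \big\|\ad_H^k(e^F)\,e^{-F}\big\|^{1/k}\le\frac{\kappa n^d}{8},
\]
then $\omega(\{G_n\ge0\})\le 4\kappa^{-1}\|g_0\|\,e^{-t\kappa n^d/4}$ for every $\omega\in\cG(H)$.
\end{lemma}
\begin{proof}
By \eqref{finitesize}, $H_n+H_n'\ge\kappa n^d-Cn^{d-1}$. Since $2H_n=G_n+H_n+H_n'$, Lemma \ref{lem:split} gives
\begin{equation}\label{coercive}
2K\ge G_n+\kappa n^d-Cn^{d-1}.
\end{equation}
Let $\Psi$ be the vector of $\omega$, let $\psi:=e^F\Psi$, and let $\langle\cdot\rangle$ denote expectations in $\psi/\|\psi\|$. We have $K^k\psi=\ad_H^k(e^F)e^{-F}\psi$. As $K\ge0$, Jensen's inequality yields
\[
\langle K\rangle\le\langle K^k\rangle^{1/k}\le\kappa n^d/8 .
\]
So $\langle G_n\rangle\le-\kappa n^d/2$ for large $n$, by \eqref{coercive}.

Let $E:=\{G_n\le-\kappa n^d/4\}$. From $G_n\ge-\|g_0\|n^dE-\kappa n^d/4$ we get $\langle E\rangle\ge p:=\kappa/(4\|g_0\|)$. On the range of $E$ we have $F\le-3t\kappa n^d/16$, so
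\[
p\|\psi\|^2\le\|Ee^F\Psi\|^2\le e^{-3t\kappa n^d/8}.
\]
On the range of $\{G_n\ge0\}$ we have $F\ge-t\kappa n^d/16$. Therefore
\[
\omega(\{G_n\ge0\})=\|\{G_n\ge0\}e^{-F}\psi\|^2\le e^{t\kappa n^d/8}\|\psi\|^2\le p^{-1}e^{-t\kappa n^d/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ramp}
Assume that $H$ and $G$ commute and that $G$ is abelian. For all integers $1\le t\le n$ there is a self-adjoint $F\in\cC_{\Lambda_n}$ that commutes with $G_n$ and satisfies
\[
\|F-tG_n\|\le Ct^2n^{d-1},\qquad \|[H,e^F]e^{-F}\|\le Ctn^{d-1},
\]
with $C$ independent of $t$ and $n$.
\end{lemma}
\begin{proof}
We first rewrite $H$ so that each term conserves $G$. For local $A$ and real $u$, let $\gamma_u(A):=e^{iuG_\Lambda}Ae^{-iuG_\Lambda}$ with $\Lambda$ large. Since $G$ is abelian, only the $g_y$ that overlap with the support of $A$ contribute, so $\gamma_u(A)$ is local and independent of $\Lambda$. Since $H$ and $G$ commute, the derivative of $\gamma_u([H,\gamma_{-u}(A)])$ vanishes. Thus $[H,A]=\sum_x[\gamma_u(h_x),A]$ for every $u$. Averaging over $u$ gives
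\[
[H,A]=\sum_x[\bar h_x,A],\qquad \bar h_x:=\lim_{u_0\to\infty}\frac1{u_0}\int_0^{u_0}\gamma_u(h_x)\,du .
\]
The operator $\bar h_x$ has norm at most $\|h_0\|$ and is supported on $x+\{-r,\dots,2r\}^d$. It commutes with $\sum_{|y-x|\le2r}g_y$, and with each $g_y$ for which $|y-x|>2r$.

Let $f(y)$ be the minimum of $t$ and the distance from $y$ to $\{x:\,Q_x\not\subseteq\Lambda_n\}$, and put $F:=\sum_yf(y)g_y$. The coefficients of $F$ and $tG_n$ differ by at most $t$, and at no more than $2dtn^{d-1}$ sites. This gives the first bound. By the commutation properties of $\bar h_x$,
\[
e^F\bar h_xe^{-F}=e^{F_x}\bar h_xe^{-F_x},\qquad F_x:=\sum_{|y-x|\le2r}\big(f(y)-f(x)\big)g_y .
\]
We have $\|F_x\|\le C$ because $f$ is $1$-Lipschitz, and $F_x=0$ for all but $Ctn^{d-1}$ sites $x$. The second bound now follows from $[H,e^F]e^{-F}=\sum_x(\bar h_x-e^F\bar h_xe^{-F})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
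Exchanging $H$ and $H'$ changes the sign of $G$. So it suffices to bound $\omega(\{G_n\ge0\})$ uniformly in $\omega\in\cG(H)$, which we do with Lemma \ref{lem:tilt}. Note that $H$ commutes with $G$ if it commutes with $H'$.

For (i), take $k=1$ and $F$ from Lemma \ref{lem:ramp}, with $t=\lfloor\delta n\rfloor$ and $\delta>0$ a small constant.

For (ii), take $F=tG_n$, with $t=c\log n$ and $k$ as in Lemma \ref{lem:chain}.

For (iii), take $k=1$ and $F=tG_n$ with a small constant $t>0$. Indeed, \eqref{smalltime} applied to $G$ gives $\|[H,e^F]e^{-F}\|\le Ctn^d$.
\end{proof}

\begin{cor}\label{cor:charge}
Let $N=\sum_xN_x$ be a sum of single-site terms that commutes with a Hamiltonian $H$. Let $m_+$ be the maximum of $\varphi(N_0)$ over the translation-invariant ground states $\varphi$ of $H$. For every $m>m_+$ there is a $c>0$ such that, for large $n$,
\[
\sup_{\omega\in\cG(H)}\omega\Big(\Big\{\sum_{x\in\Lambda_n}N_x\ge mn^d\Big\}\Big)\le e^{-cn^{d+1}}.
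\]
The corresponding bound for low densities follows by replacing $N$ with $-N$.
\end{cor}
\begin{proof}
We may assume $m\le\max\spec N_0$. The function $m(\mu):=(e(H)-e(H-\mu N))/\mu$ is continuous on $(0,\infty)$ and tends to $\max\spec N_0$ as $\mu\to\infty$. If $\varphi_\mu$ is a translation-invariant ground state of $H-\mu N$, then $m_+\le m(\mu)\le\varphi_\mu(N_0)$. As $\mu\to0$, all limit points of $\varphi_\mu$ lie in $\cG(H)$, so $m(\mu)\to m_+$. Hence we can choose $\mu$ with $m_+<m(\mu)<m$.

A common translation-invariant ground state of $H$ and $H-\mu N$ would have density $m(\mu)>m_+$, so there is no common ground state. After normalization, Theorem \ref{thm:two}(i) applies with $g_x=\mu(N_x-m(\mu))$. For large $n$, the projection in the statement is dominated by $I-T_n$.
\end{proof}

\section{Comments on optimality}\label{sec:opt}

Individual pairs may be discriminated faster than the above theorems state, for instance when their local supports are orthogonal. In this section we show that no faster speed can be guaranteed under the same hypotheses.

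\begin{rem}\label{rem:sharp1}
Neither the threshold nor the power in Theorem \ref{thm:one} can be improved. If $0\le R<s_0(H)$, apply \eqref{fano} to a ground state of maximal entropy density. It shows that the error stays bounded away from zero for any projections of rank at most $e^{Rn^d}$.

For the power, consider the ground state of the $XX$ chain at zero field. Each eigenvalue of $\omega_n$ is a product of $n$ factors $q_i$ or $1-q_i$, where the $q_i$ are the eigenvalues of the $n\times n$ Toeplitz matrix of the indicator function of a half-circle; see \cite[Section II]{BMMZ}. By the Tur\'an--Nazarov inequality \cite{Nazarov}, a polynomial of degree less than $n$ has at least a fraction $e^{-Cn}$ of its squared $L^2$-norm on each half-circle. So $q_i$ and $1-q_i$ are at least $e^{-Cn}$, and $\omega_n\ge e^{-Cn^2}I$. For decoupled parallel chains in $\bZ^d$ we get $\omega_n\ge e^{-Cn^{d+1}}I$. Every projection $T_n\ne I$ then has error at least $e^{-Cn^{d+1}}$. Here $s_0<\log2$, as the tracial state is not a ground state.
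\end{rem}

We turn to Theorem \ref{thm:two}. Let $\hil=\mathbb C^2$. A configuration $\eta\in\{0,1\}^\Lambda$ labels a basis vector $|\eta\rangle$, and we call a site occupied if $\eta_x=1$. Let $N_x$, $S_x$ and $X_x$ be the operators $|1\rangle\langle1|$, $|1\rangle\langle0|$ and $|1\rangle\langle0|+|0\rangle\langle1|$ at the site $x$. Sums over $\{x,y\}$ run over nearest-neighbour pairs.

\begin{thm}\label{thm:converse}
The following bounds hold for all large $n$.
\begin{enumerate}
\item Let $u_x$ be the translates of any real diagonal local operator, and
\[
H^\mu:=\sum_x(u_x-\mu N_x)-\sum_{\{x,y\}}(S_xS_y^*+S_x^*S_y).
\]
If the fully occupied product state is a ground state of neither $H^\mu$ nor $H^{\mu'}$, then $\varepsilon_n(H^\mu,H^{\mu'})\ge e^{-Cn^{d+1}}$.
\item Let
\[
H:=-\sum_{\{x,y\}}\big(N_y(X_x+2)+N_x(X_y+2)\big).
\]
Then $H$ and $-H$ commute and have no common ground state, while
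\[
\varepsilon_n(H,-H)\ge\begin{cases}e^{-Cn\log n},&d=1,\\ e^{-Cn^d},&d\ge2.\end{cases}
\]
In particular, for $d\ge2$ their ground states are not super-exponentially distinguishable.
\end{enumerate}
\end{thm}

Both parts rest on a lower bound for the probability that the cube is empty, that is, for the expectation of
\[
E_n:=\prod_{x\in\Lambda_n}(I-N_x).
\]
For (i), we modify the imaginary-time paths in a space-time box, as in \cite{CNS}. For (ii), we use trees that can be grown in very many orders, an idea due to Bouch \cite{Bouch}. Lower bounds on the probability of an empty region were recently used by Wesle \cite{Wesle} to disprove the weak Gibbs conjecture at positive temperature; see also \cite{Pettinari}.

Both models have the form $H=\sum_x\tilde u_x-\sum_{\{x,y\}}a_{xy}$, where $\tilde u_x$ is diagonal and $a_{xy}$ is a symmetric matrix with non-negative entries. Let $A_\Lambda:=\sum_{\{x,y\}\subseteq\Lambda}a_{xy}$.

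\begin{lemma}\label{lem:positive}
Such a Hamiltonian has a translation-invariant ground state $\omega$ whose local densities have non-negative entries, and which has the following property. Let $\Lambda\supseteq\Lambda_n$ be a cube, let $t,q>0$, and let $\mathcal X\subseteq\{0,1\}^\Lambda$ have probability $p>0$ in $\omega$. Assume that for every $\eta\in\mathcal X$ there is a configuration $\zeta$ that vanishes on $\Lambda_n$ and satisfies $\langle\zeta|e^{tA_\Lambda}|\eta\rangle\ge q$. Then
\[
\omega(E_n)\ge pq^2e^{-Ct|\Lambda|/p},
\]
where $C$ depends only on $H$.
\end{lemma}
\begin{proof}
Let $\hat H$ be the version of $H$ on a large torus, with lowest eigenvalue $\hat e$. By the Perron--Frobenius theorem and averaging over translations, it has a translation-invariant unit ground vector $\Phi$ with non-negative entries. Let $\omega$ be a limit of these states along a sequence of growing tori. It is a translation-invariant ground state, and its local densities have non-negative entries.

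Write $\hat H=H_{\rm out}+W$, where $W$ collects the terms that touch $\Lambda$, so that $\|W\|\le C|\Lambda|$. Let $\succeq$ denote the entrywise order. We have $-\hat H\succeq A_\Lambda-H_{\rm out}-C|\Lambda|I$, and both sides have non-negative off-diagonal entries. Hence
\[
e^{-t\hat H}\succeq e^{-Ct|\Lambda|}\,e^{tA_\Lambda}\otimes e^{-tH_{\rm out}}\succeq0 .
\]
Let $\Pi:=\sum_{\eta\in\mathcal X}|\eta\rangle\langle\eta|$. The assumption gives $e^{tA_\Lambda}E_ne^{tA_\Lambda}\succeq q^2\Pi$, and therefore
\[
e^{-2t\hat e}\langle\Phi,E_n\Phi\rangle=\langle\Phi,e^{-t\hat H}E_ne^{-t\hat H}\Phi\rangle\ge q^2e^{-2Ct|\Lambda|}\langle\Pi\Phi,e^{-2tH_{\rm out}}\Pi\Phi\rangle .
\]
Put $\hat p:=\|\Pi\Phi\|^2$. As $\Pi$ commutes with $H_{\rm out}$,
\[
\langle\Pi\Phi,H_{\rm out}\Pi\Phi\rangle=\langle\Pi\Phi,(\hat H-W)\Phi\rangle\le\hat p\,\hat e+C|\Lambda| .
\]
By Jensen's inequality, $\langle\Pi\Phi,e^{-2tH_{\rm out}}\Pi\Phi\rangle\ge\hat p\,e^{-2t\hat e-2Ct|\Lambda|/\hat p}$. The factors $e^{-2t\hat e}$ cancel, and $\hat p\to p$ along the chosen tori.
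\end{proof}

\begin{lemma}\label{lem:tree}
The cube $\Lambda=\{0,\dots,2^m-1\}^d$ has a nearest-neighbour spanning tree, rooted at $0$, such that
\[
\sum_{x\in\Lambda}\log_2|\mathcal D_x|\le d^2|\Lambda|\sum_{j=0}^{m-1}2^{-j(d-1)},
\]
where $\mathcal D_x$ consists of $x$ and its descendants.
\end{lemma}
\begin{proof}
To obtain the parent of $x\ne0$, decrease by one the first coordinate of smallest $2$-adic valuation, the valuation of $0$ being $+\infty$. Let $\Gamma_j$ be the set of sites in $\Lambda$ with at least $d-1$ coordinates divisible by $2^j$. These sets are decreasing in $j$ and closed under taking parents, and $|\Gamma_j|\le d\,2^{-j(d-1)}|\Lambda|$ for $j\le m$.

Suppose that a site and its parent lie in different dyadic cubes of side $2^j$. Then the decreased coordinate of the site is divisible by $2^j$, and hence so are all its coordinates. The site and all its ancestors therefore lie in $\Gamma_j$. Consequently, if $x\notin\Gamma_j$ then $\mathcal D_x$ lies in one dyadic cube, and $|\mathcal D_x|\le2^{jd}$. Together with $|\mathcal D_x|\le2^{md}$, this gives
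\[
\log_2|\mathcal D_x|\le d\cdot\#\{0\le j<m:\ x\in\Gamma_j\}.
\]
Summing over $x$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
(i) Let $\omega$ be the ground state of $H^\mu$ from Lemma \ref{lem:positive}. By assumption, $\lambda:=\omega(I-N_0)>0$. Let $\Lambda:=\Lambda_m$ with $m:=\lceil2/\lambda\rceil n$, and let $\mathcal X$ consist of the configurations with at least $\lambda|\Lambda|/2$ empty sites. Then $p\ge\lambda/2$. Since $\lambda|\Lambda|/2\ge n^d$, every $\eta\in\mathcal X$ can be permuted into a configuration $\zeta$ that vanishes on $\Lambda_n$.

By \cite{ACG}, every permutation of $\Lambda_m$ can be carried out in $2dm$ rounds, each consisting of disjoint nearest-neighbour transpositions. Suppose that a round takes $\eta'$ to $\eta''$ and exchanges $j$ pairs of unequal values. These exchanges can be made in any order, so
\[
\langle\eta''|e^{A_\Lambda}|\eta'\rangle\ge\langle\eta''|A_\Lambda^j|\eta'\rangle/j!\ge1 .
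\]
Lemma \ref{lem:positive} thus applies with $t=2dm$ and $q=1$, and gives $\omega(E_n)\ge e^{-Cn^{d+1}}$. The same holds for the corresponding ground state $\omega'$ of $H^{\mu'}$. Both densities have non-negative entries, so $\Tr\omega_n\omega_n'\ge\omega(E_n)\omega'(E_n)$, and \eqref{overlap} gives the claim.

(ii) The term of $-H$ on the edge $\{x,y\}$ is at least $N_x+N_y$, and it annihilates the empty configuration. So the empty product state $\omega'$ is the only translation-invariant ground state of $-H$. It is not a ground state of $H$, because its energy density is $0$, while that of the fully occupied state is $-4d$. Hence there is no common ground state, and the state $\omega$ from Lemma \ref{lem:positive} has $p:=\omega(N_0)>0$.

Take $\Lambda$ and its tree from Lemma \ref{lem:tree}, with $n<2^m\le2n$, and let $\mathcal X:=\{\eta:\,\eta_0=1\}$. Let $\eta\in\mathcal X$ have the set $\mathcal E$ of empty sites. The operator $A_\Lambda$ can fill any site whose parent is occupied. So the sites of $\mathcal E$ can be filled in any order in which ancestors come first. By the hook length formula for forests \cite[Section 5.1.4]{Knuth}, there are $|\mathcal E|!/\prod_{x\in\mathcal E}|\mathcal D_x\cap\mathcal E|$ such orders. Writing $\mathbf 1$ for the fully occupied configuration, we get
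\[
\langle\mathbf 1|e^{A_\Lambda}|\eta\rangle\ge\prod_{x\in\Lambda}|\mathcal D_x|^{-1}.
\]
This applies in particular to the configuration $\zeta$ in which only the root is occupied, and $\zeta$ vanishes on $\Lambda_n$. Since $A_\Lambda$ is symmetric,
\[
\langle\zeta|e^{2A_\Lambda}|\eta\rangle\ge\langle\zeta|e^{A_\Lambda}|\mathbf 1\rangle\langle\mathbf 1|e^{A_\Lambda}|\eta\rangle\ge q:=\prod_{x\in\Lambda}|\mathcal D_x|^{-2},\qquad\eta\in\mathcal X .
\]
By Lemma \ref{lem:tree}, $q\ge e^{-Cn\log n}$ if $d=1$, and $q\ge e^{-Cn^d}$ if $d\ge2$. Lemma \ref{lem:positive} with $t=2$ gives the same bounds for $\omega(E_n)=\Tr\omega_n\omega_n'$, and \eqref{overlap} completes the proof.
\end{proof}

\begin{ex}
Up to a rescaling and a spin rotation on one sublattice, the family $H^\mu$ contains the spin-$\frac12$ $XXZ$ models in a magnetic field, for every anisotropy and dimension. The Heisenberg antiferromagnet is one of them. Any two members with the same $u_0$ commute, and their difference is abelian.

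Let $\mu<\mu'$, and assume that the fully occupied state is a ground state at neither value. The ground state energy density is concave in the field, so \eqref{kappa} leaves two possibilities. If it is affine on $[\mu,\mu']$, that is, if the fields lie on one magnetization plateau, then $\varepsilon_n=1$. Otherwise Theorems \ref{thm:two} and \ref{thm:converse} give
\[
e^{-Cn^{d+1}}\le\varepsilon_n(H^\mu,H^{\mu'})\le e^{-cn^{d+1}}
\]
for large $n$, and the upper bound is achieved by measuring the magnetization.

The second possibility occurs in every dimension. For $u_0=0$ and $\mu<-2d$, the empty state is the only translation-invariant ground state. For $\mu'=0$, the empty and the full state have energy density $0$, while $e(H^0)\le-d/2$.

The case $d=1$, $u_0=0$ is the $XX$ chain of \cite{BMMZ} with field $h=\mu/2$. Its ground state is unique \cite{AM}, and $e(H^\mu)=\frac1{2\pi}\int_0^{2\pi}\min\{0,-2\cos k-\mu\}\,dk$ is strictly concave on $[-2,2]$. Hence the optimal error for two different fields in $(-1,1)$ is $e^{-\Theta(n^2)}$.
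\end{ex}

\begin{rem}\label{rem:energy}
For the Hamiltonian in Theorem \ref{thm:converse}(ii), the empty configuration is an eigenvector of $H_n$ with eigenvalue $0$, and $e(H)\le-4d$. For $\epsilon<4d$, the test $\{H_n\le(e(H)+\epsilon)n^d\}$ therefore has type I error at least $\omega(E_n)$. This is at least $e^{-Cn^d}$ for $d\ge2$, and at least $e^{-Cn\log n}$ for $d=1$. So low-energy projections cannot replace the tests of Theorem \ref{thm:one}.
\end{rem}

\section{Conclusion}

Super-exponential error decay is not special to free fermions. For the type I error it occurs, with speed $n^{d+1}$, whenever the ground states of a translation-invariant finite-range Hamiltonian are tested against an ergodic state with entropy density above the residual one. For both errors, commutation of two Hamiltonians without a common ground state guarantees the speed $n\log n$ on a chain, and only the exponential speed in higher dimensions. If in addition their difference is abelian, the speed is at least $n^{d+1}$.

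We have determined these speeds, but not the constants. It is open whether $-n^{-d-1}\log\varepsilon_n$ converges in the setting of Theorem \ref{thm:converse}(i), and what the trade-off between the two errors is on this scale for interacting models. We also do not know which commuting pairs with a non-abelian difference reach the speed $n^2$ on a chain; the higher conserved charges of integrable chains are natural candidates. Finally, Corollary \ref{cor:stein} says nothing about states with $s(\sigma)\le s_0(H)$. One may ask whether $n^{-d}D(\sigma_n\|\omega_n)\to+\infty$ for every translation-invariant $\sigma$ that is not a ground state.

\appendix
\section{A commutator estimate on the chain}

The last step of the proof below is a variant of Araki's estimate for the imaginary-time evolution in one dimension \cite{Araki}.

\begin{lemma}\label{lem:chain}
Let $H$ and $G$ be commuting Hamiltonians on $\bZ$. There is a $c>0$ such that, with $t:=c\log n$ and $k:=\lceil n^{1/12}\rceil$,
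\[
\big\|\ad_H^k(e^{tG_n})\,e^{-tG_n}\big\|^{1/k}\le Cn^{1/3}
\]
for all large $n$.
\end{lemma}
\begin{proof}
For $j\ge1$, let $\Sigma_j$ be the set of sites within distance $jr$ of $\{1,n\}$, and $\mathcal A_j:=\cC_{\Sigma_j}$. If $A\in\mathcal A_j$ then $[H,A]\in\mathcal A_{j+1}$ and $\|[H,A]\|\le Cj\|A\|$.

Let $b_i:=\ad_H^i(G_n)$. We first show that $b_1$ is a boundary term. For $A$ supported in $[2r+1,n-2r]$,
\[
[b_1,A]=[H,[G_n,A]]-[G_n,[H,A]]=[H,[G,A]]-[G,[H,A]]=0 .
\]
So $b_1\in\mathcal A_2$, and $b_1$ is unchanged by the normalized partial trace over this interval. That map is a contraction, and it annihilates every commutator $[h_x,g_y]$ supported in the interval. Only a bounded number of the commutators making up $b_1$ remain, so $\|b_1\|\le C$. By induction, $b_i\in\mathcal A_{i+1}$ and $\|b_i\|\le C^ii!$. Hence there is a constant $z_0>0$ such that
\[
B(z):=\sum_{i=1}^k\frac{z^i}{i!}\,b_i\in\mathcal A_{k+1}\qquad\text{satisfies}\qquad\|B(z)\|\le1\quad\text{for }|z|=z_0 .
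\]

For a large interval $\Lambda$, the operator $\ad_H^k(e^{tG_n})/k!$ is the coefficient of $z^k$ in
\[
e^{zH_\Lambda}e^{tG_n}e^{-zH_\Lambda}=\exp\big(t(G_n+B(z)+O(z^{k+1}))\big).
\]
It is therefore also the coefficient of $z^k$ in $e^{t(G_n+B(z))}$. Cauchy's estimate gives
\begin{equation}\label{cauchy}
\big\|\ad_H^k(e^{tG_n})e^{-tG_n}\big\|\le k!\,z_0^{-k}\max_{|z|=z_0}\big\|e^{t(G_n+B(z))}e^{-tG_n}\big\| .
\end{equation}

Fix $|z|=z_0$, and let $\mathcal L(A):=[G_n,A]+B(z)A$. Then $e^{t(G_n+B(z))}e^{-tG_n}=\sum_mt^m\mathcal L^m(I)/m!$. For $A\in\mathcal A_j$ with $j\ge k+1$ we can write $\mathcal L(A)=A'+A''$, where
\[
A'\in\mathcal A_j,\quad\|A'\|\le C_2j\|A\|,\qquad\qquad A''\in\mathcal A_{j+1},\quad\|A''\|\le C_2\|A\| .
\]
Here $A'$ collects $B(z)A$ and the commutators with the terms $g_y$ for which $Q_y\subseteq\Sigma_j$, while $A''$ collects the commutators with the at most $4r$ terms that cross the boundary of $\Sigma_j$. The constant $C_2$ depends only on $G$ and $r$. Starting from $I\in\mathcal A_{k+1}$, and sorting the terms of $\mathcal L^m(I)$ by the number $l$ of steps of the second kind, we obtain
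\begin{align*}
\big\|e^{t(G_n+B(z))}e^{-tG_n}\big\|
&\le\sum_{m\ge0}\frac{t^m}{m!}\sum_{l=0}^m\binom ml C_2^{\,l}\big(C_2(k+1+l)\big)^{m-l}\\
&=\sum_{l\ge0}\frac{(C_2t)^l}{l!}\,e^{C_2t(k+1+l)}
=\exp\big(C_2t\,(k+1+e^{C_2t})\big).
\end{align*}
Choose $c:=1/(12C_2)$. Then $e^{C_2t}\le k$, so the last expression is at most $e^{3C_2tk}=n^{k/4}$. By \eqref{cauchy} and $k!\le k^k$, the quantity in the statement is at most $kz_0^{-1}n^{1/4}\le Cn^{1/3}$.
\end{proof}

\end{document}
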